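\documentclass[10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{physics}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\F}{\mathbb{F}}

\title{Deciding the Level of an Operation in the Matchgate Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every fixed level of the Matchgate Hierarchy can be learned from polynomially many queries, but the degree of the polynomial grows with the level.
We show that this growth persists when only one bit of information is sought.
Fix $k\geq 7$ and suppose that an $n$-qubit operation is promised to lie in level $k+1$.
Deciding whether it lies in level $k$ requires $\tilde\Omega(n^{(k-6)/2})$ queries to the operation and its inverse, and $\cO(n^{(k-3)/2})$ queries suffice.
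If the queries are made in a bounded number of parallel rounds, the lower bound rises to $\Omega(n^{k-6})$.
Both lower bounds also hold for property testing of level $k$ at distance $2^{-k}$.
The size-independent testers known for Gaussian operations therefore have no analogue from level seven onwards.
The hard instances are parity-preserving classical reversible gates whose level records whether two sets intersect.
\end{abstract}
\begin{IEEEkeywords}
Quantum Computing, Matchgates, Property Testing, Query Complexity.
\end{IEEEkeywords}

\section{Introduction}
Checking that a quantum operation has some structure is often far cheaper than learning it.
Identifying an $n$-qubit Clifford operation takes $\Theta(n)$ queries~\cite{low}, whereas membership of the Clifford group can be tested with a number of queries independent of $n$~\cite{wang}.
Let $\cC_k$ denote the Clifford Hierarchy~\cite{gc}, so that $\cC_1$ consists of the Pauli strings up to phase and $\cC_k$ of the unitaries which conjugate $\cC_1$ into $\cC_{k-1}$.
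Bu, Gu and Jaffe~\cite{bgj} proposed a size-independent test for each $\cC_k$.
Bao et al.~\cite{bao} proved that it works for $\cC_3$, and expect it to work at all levels.

Fermionic Gaussian operations show the same contrast.
The cost of learning them is polynomial in $n$~\cite{cs,cz,hly}.
Gaussian states, however, can be tested at a cost independent of $n$~\cite{iyer,wl}, and so can Gaussian operations~\cite[Remark~4.10]{iyer}.

Cudby and Strelchuk~\cite{cs} placed these operations in a hierarchy of their own.
For $l\in[n]$, take the Majorana operators
\begin{equation}
 \gamma_{2l-1}=Z_1\cdots Z_{l-1}X_l,\quad \gamma_{2l}=Z_1\cdots Z_{l-1}Y_l,
\end{equation}
and write $\gamma_S$ for their ordered product over $S\subseteq[2n]$.
The \emph{Matchgate Hierarchy} starts from the set $\cM_1$ of unitaries which are real linear combinations of the $\gamma_\mu$, and continues with
\begin{equation}\label{eq:hierarchy}
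 \cM_k\coloneqq\{M : M\gamma_\mu M^\dag\in\cM_{k-1}\text{ for all }\mu\},
\end{equation}
where $M$ ranges over unitaries.
The levels are nested, and $\cM_2$ is the group of (extended) Gaussian operations, which acts on the span of the $\gamma_\mu$ as $O(2n)$.
Moreover, $\cC_k\subseteq\cM_{k+1}$~\cite[Lemma~1]{cs}.
Bampounis, Barbosa and de Silva~\cite{bbs} arrived independently at the same hierarchy, restricted to operations of definite parity, through gate teleportation.

We call the operators $M\gamma_\mu M^\dag$ the \emph{descendants} of $M$ at depth 1, and iterate to define greater depths.
A descendant at depth $j$ can be applied with $2^j$ queries to $M$ and $M^\dag$.
The learning algorithm of~\cite{cs} visits all descendants down to the Gaussian ones and uses $n^{\cO(k)}$ queries; a related algorithm is given in~\cite{gl}.
Some growth of the exponent is forced by the length of the output, since $\cM_k$ contains $2^{\Omega(n^{k-1})}$ well-separated diagonal gates.
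Counting of this kind says nothing about the cost of validating a device, where the output is a single bit.
The results above even suggest that this cost might not depend on $n$.

In this work, we show that it does, with an exponent which again grows linearly in $k$.
We consider the \emph{level problem}: given black boxes for $M\in\cM_{k+1}$ and $M^\dag$, decide with error at most $1/3$ whether $M\in\cM_k$.
For every fixed $k\geq7$, we prove that its query complexity $\mathcal Q_k(n)$ satisfies
\begin{equation}
 \Omega\!\left(\frac{n^{(k-6)/2}}{\log^4 n}\right)\leq \mathcal Q_k(n)\leq \cO\!\left(n^{(k-3)/2}\right).
\end{equation}
This determines the exponent to within $3/2$, however large $k$ is.
We also obtain a trade-off with the number of parallel rounds of queries.
The algorithm of~\cite{cs} can be run in a number of rounds depending only on $k$, and any algorithm for the level problem with this feature needs $\Omega(n^{k-6})$ queries.
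That is within a factor $\cO(n^4)$ of the number of descendants at depth $k-2$.

The lower bounds carry over to property testing of $\cM_k$ at distance $2^{-k}$.
To our knowledge, no testing lower bound growing with $n$ had been published for any level.
They also hold for the hierarchy of~\cite{bbs}, because our hard instances preserve parity.
The upper bound uses the promise $M\in\cM_{k+1}$, and we do not claim it for testing arbitrary unitaries.

Throughout, implied constants may depend on $k$.
An algorithm with $T$ queries in $r$ \emph{rounds} is a quantum circuit whose $T$ oracle gates are arranged in $r$ layers, with arbitrary ancillas and arbitrary operations between the layers.
As in~\cite{low,cs}, we measure distance by
\begin{equation}
 D(U,V)\coloneqq\sqrt{1-\abs{2^{-n}\Tr(U^\dag V)}^2},
\end{equation}
which is unitarily invariant and obeys the triangle inequality.

We will freely use the fact that $\cM_k$, for $k\geq2$, is closed under multiplication by phases and Pauli strings $P,P'$ (cf.~\cite{bbs}).
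It follows by induction, since $PMP'$ conjugates $\gamma_\mu$ to $\pm P(M\gamma_\mu M^\dag)P^\dag$ and $\cM_1$ is invariant under signs and Pauli conjugation.

\section{Hiding an Intersection in the Level}
Definition~\eqref{eq:hierarchy} constrains the images of the generators $\gamma_\mu$ but not those of their products.
We exploit this to make different descendants check unrelated conditions.

The idea is to store two strings as the coefficients of polynomials $p_a$ and $p_b$ of degree $d$.
Passing to a descendant differentiates both polynomials, so $d$ steps select a coefficient $a_J$ and the matching coefficient $b_J$.
We want the level to rise exactly when $a_Jb_J=1$ for some $J$.
The difficulty is that a gate which multiplies $a_J$ by $b_J$ tends also to multiply the polynomials before they have been differentiated.
That product has degree $2d$, and would raise the level whether or not the strings intersect.

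We avoid this in three steps.
\begin{enumerate}
 \item We find a class of gates whose level is controlled by the derivatives of a matrix over $\F_2$, and a way of gluing two such matrices so that their entries are multiplied only when a chosen bit is differentiated.
 \item We build a \emph{clock}, a matrix whose two ends become connected only after $d$ derivatives in a prescribed order, and whose first column always has degree at most 1.
 \item We glue each polynomial to a clock, and then glue the two clocks together.
\end{enumerate}
Call $a,b\in\{0,1\}^N$ \emph{disjoint} if there is no position where both equal 1.

\begin{thm}\label{thm:gates}
Let $k\geq7$, $m\geq1$, $n\geq10km$ and $N=m^{k-5}$.
There are $n$-qubit permutation matrices $M'_a$ and $M''_b$, indexed by $a,b\in\{0,1\}^N$, such that $M_{a,b}\coloneqq M'_aM''_b$ is always a parity-preserving involution in $\cM_{k+1}$, and
\begin{equation}
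 M_{a,b}\in\cM_k\iff a\text{ and }b\text{ are disjoint}.
\end{equation}
\end{thm}
The proof occupies the next four subsections.
The derivative that we use is the one from Leibman's theory of polynomial maps of groups~\cite{leibman}, taken in coordinate directions only.
Controlled linear maps have also been used to reach high levels of the Clifford Hierarchy~\cite{xw}.

\subsection{Reading the level from a matrix}
Let $A(x)$ be a strictly lower triangular matrix over $\F_2$ which depends on a string $x$ of \emph{control bits}.
Its degree is the largest degree of an entry as a multilinear polynomial, with $\deg0=-\infty$.
The difference $\Delta_iA(x)\coloneqq A(x+e_i)+A(x)$ has degree at most $\deg A-1$.
We define the \emph{derivative} along bit $i$ by
\begin{equation}\label{eq:derivative}
 A_i(x)\coloneqq\Delta_iA(x)+A(x+e_i)A(x),
\end{equation}
so that $I+A_i(x)=(I+A(x+e_i))(I+A(x))$.
For a word $w$ whose letters are control bits, $A_w$ and $\Delta_wA$ denote the iterated derivative and difference, with letters read from left to right.

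We call $A$ \emph{tame} if $A_w(x)^2=0$ for every $x$ and every word $w$, including the empty word.
In that case $I+A(x)$, $I+A(x+e_i)$ and their product all square to the identity, so the two factors commute and $A_i$ does not depend on $x_i$.
If $A$ does not depend on $x_i$, then neither does any derivative of $A$, and $A_i=0$.
Applying these remarks repeatedly gives two properties of a tame matrix.
\begin{enumerate}
 \item[(T1)] $A_w$ does not depend on the letters of $w$. It vanishes if $w$ repeats a letter or contains a bit on which $A$ does not depend.
 \item[(T2)] Let the \emph{mirror image} $\check A$ be the transpose of $A$ with the order of the basis reversed. Then $(\check A)_w$ is the mirror image of $A_w$, and $\check A$ is tame.
\end{enumerate}
The \emph{height} of a tame matrix is
\begin{equation}
 h(A)\coloneqq\max_w\,\bigl(\abs{w}+\deg A_w\bigr).
\end{equation}

To $A$ we associate the permutation
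\begin{equation}
 U_A\ket{x,y}\coloneqq\ket{x,\,y+A(x)y},
\end{equation}
where $y$ is a string of \emph{target bits}.
If $A$ is tame, then $U_A$ is an involution and, for each control bit $i$,
\begin{equation}\label{eq:control}
 U_AX_iU_A=X_iU_{A_i}.
\end{equation}

We remove the Jordan--Wigner strings with the two-qubit encoding used in~\cite{jm}.
Let $U$ act on $q\leq n/2$ qubits, which we place at positions $1,3,\ldots,2q-1$.
Let $C$ apply a CNOT from qubit $2l-1$ to qubit $2l$ for each $l\leq q$, and set $\overline U\coloneqq C(U\otimes I)C$.
On the qubits of $U$, the Pauli string $C\gamma_\mu C$ acts as $X_l$, $Y_l$ and $Z_l$ for $\mu=4l-3$, $4l-2$ and $4l-1$ respectively, where $l\leq q$.
For all other $\mu$ it acts trivially there, as does $CZ^{\otimes n}C$.
Hence $\overline U$ preserves parity, and for $k\geq3$,
\begin{equation}\label{eq:encoded}
 \overline U\in\cM_k\iff\overline{UPU^\dag}\in\cM_{k-1}\ \text{ for all }P,
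\end{equation}
where $P$ ranges over single-qubit Paulis.

\begin{lem}\label{lem:height}
Let $A$ be tame.
\begin{enumerate}
 \item If $h(A)\leq h$ for an integer $h\geq-1$, then $\overline{U_A}\in\cM_{h+3}$.
 \item If $\deg A_w=2$ for some word $w$, then $\overline{U_A}\notin\cM_{\abs{w}+4}$.
\end{enumerate}
\end{lem}
\begin{proof}
For the first claim we use induction on $h$.
If $h=-1$, then $A=0$ and $\overline{U_A}=I\in\cM_2$.
For $h\geq0$ we check~\eqref{eq:encoded}.

On a control bit, $Z_i$ commutes with $U_A$, while $X_i$ and $Y_i$ are conjugated to a Pauli times $U_{A_i}$.
Since $h(A_i)\leq h-1$, the encoded operators lie in $\cM_{h+2}$.

On a target bit $l$, we have
\begin{equation}\label{eq:target}
\begin{aligned}
 U_AX_lU_A&=X_l\prod_{j>l}X_j^{A(x)_{jl}},\\
 U_AZ_lU_A&=Z_l\prod_{j<l}Z_j^{A(x)_{lj}}.
\end{aligned}
\end{equation}
So for $P\in\{X_l,Y_l,Z_l\}$ we may write $U_APU_A=PV$, where Hadamard gates on the targets $j>l$ conjugate $V$ to a diagonal gate $(-1)^{g(x,y)}$ with $\deg g\leq h+1$.
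Such a gate lies in $\cC_{h+1}$, because each commutator with a Pauli lowers the degree of $g$.
Levels of the Clifford Hierarchy are preserved by Clifford conjugation and by adding idle qubits.
Thus $\overline V\in\cC_{h+1}\subseteq\cM_{h+2}$, which completes the induction.

For the second claim, let $f=A_w(x)_{jl}$ be an entry of degree 2 and suppose that $\overline{U_A}\in\cM_{\abs{w}+4}$.
Then $\overline{U_{A_w}}\in\cM_4$ by~\eqref{eq:control} and~\eqref{eq:encoded}.
Applying~\eqref{eq:encoded} with $P=X_l$ and then with $P=Z_j$ gives $\overline{(-1)^f}\in\cM_2$.
But if $x_i$ occurs in a quadratic term of $f$, this gate conjugates $\gamma_{4i-3}$ to $\pm\gamma_{4i-3}$ times a non-empty product of operators $Z_{2i'-1}$ with $i'\neq i$.
That is a Majorana monomial of degree at least 3, a contradiction.
\end{proof}

\subsection{Gluing two matrices}
For a bit $z$, define
\begin{equation}
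\begin{aligned}
 u(z)&\coloneqq(1,\,z)^T, & \dot u&\coloneqq(0,\,1)^T,\\
 v(z)&\coloneqq(z,\,1), & \dot v&\coloneqq(1,\,0).
\end{aligned}
\end{equation}
The dotted vectors are the differences of the undotted ones, and
\begin{equation}\label{eq:uv}
 v(z')u(z)=z+z',\qquad\dot v\dot u=0.
\end{equation}
Let $F$ and $F'$ be strictly lower triangular and independent of $z$.
Splitting off the last row of $F$ and the first column of $F'$, write
\begin{equation}
 F=\begin{pmatrix}B&0\\ \lambda&0\end{pmatrix},\qquad
 F'=\begin{pmatrix}0&0\\ \xi&B'\end{pmatrix}.
\end{equation}
Their \emph{gluing along $z$} is the strictly lower triangular matrix
\begin{equation}
 F\star_zF'\coloneqq
 \begin{pmatrix}B&0&0\\ u(z)\lambda&0&0\\ 0&\xi v(z)&B'\end{pmatrix}.
\end{equation}
Its size is the sum of the sizes of $F$ and $F'$.

\begin{lem}\label{lem:glue}
If $F$ and $F'$ are tame, then so is $A=F\star_zF'$.
Let $w$ be a word without $z$, and let $\lambda_w$ and $\xi_w$ be the row and column split off from $F_w$ and $F'_w$.
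Then $A_w=F_w\star_zF'_w$, and for every word $w'$,
\begin{equation}\label{eq:glue}
 A_{wzw'}=\Delta_{w'}
 \begin{pmatrix}0&0&0\\ \dot u\lambda_w&0&0\\ \xi_w\lambda_w&\xi_w\dot v&0\end{pmatrix}.
\end{equation}
\end{lem}
\begin{proof}
Suppose that $x$ and $x'$ have the same value of $z$.
By~\eqref{eq:uv} and block multiplication, $A(x')A(x)$ is the gluing of $F(x')F(x)$ and $F'(x')F'(x)$.
By induction on $w$, this gives $A_w=F_w\star_zF'_w$ and $A_w^2=0$.

If instead $x$ and $x'$ differ exactly in $z$, then the bottom-left block of $A_w(x')A_w(x)$ is $\xi_w\lambda_w$.
The other blocks vanish because $F_w$ and $F'_w$ square to zero.
This proves~\eqref{eq:glue} for empty $w'$.

Finally, consider the linear space of strictly block lower triangular matrices whose $(2,1)$ block is $\dot u$ times a row and whose $(3,2)$ block is a column times $\dot v$.
It contains all values of $A_{wz}$, and any two of its elements multiply to zero by~\eqref{eq:uv}.
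All further derivatives are therefore ordinary differences, and they square to zero.
\end{proof}

\subsection{Building the clock}
Take spaces $V_0,V_1,\ldots,V_d,V_{d+1}$ over $\F_2$ of dimensions $1,2,\ldots,2,1$, and control bits $\ell_1,\ldots,\ell_d$.
For $j\in[d]$, let $u_j$, $v_j$, $\dot u_j$ and $\dot v_j$ be copies of $u(\ell_j)$, $v(\ell_j)$, $\dot u$ and $\dot v$ supported on $V_j$.
Let $v_0$ be the coordinate on $V_0$ and let $u_{d+1}$ span $V_{d+1}$.
The clock is the matrix
\begin{equation}\label{eq:clock}
 K\coloneqq\sum_{j=0}^{d}\Bigl(\prod_{0<i<j}\ell_i\Bigr)u_{j+1}v_j
\end{equation}
on the direct sum of these spaces.
It has size $2d+2$.

We may picture $K$ as a path from $V_0$ to $V_{d+1}$ which is cut at each inner vertex, since $v_ju_j=0$.
Differentiating along $\ell_j$ joins the two edges at $V_j$.
The monomials in~\eqref{eq:clock} keep the later edges alive until they are needed.

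\begin{lem}\label{lem:clock}
The matrix $K$ is tame.
For every word $w$, the first column of $K_w$ has degree at most 1.
The bottom-left entry of $K_w$ is 1 if $w=\ell_1\ell_2\cdots\ell_d$, and is 0 otherwise.
\end{lem}
We prove this in Appendix~\ref{app:clock} by computing all the derivatives.

\subsection{Assembling the gate}
Set $d=k-6$.
Our control bits are $d$ groups $x^{(1)},\ldots,x^{(d)}\in\F_2^m$ and four further bits $\alpha,\beta,t,z$.
For $a\in\{0,1\}^{[m]^d}$, let
\begin{equation}
 p_a\coloneqq\sum_{J\in[m]^d}a_J\,x^{(1)}_{J_1}\cdots x^{(d)}_{J_d}.
\end{equation}
We also write $J$ for the word $x^{(1)}_{J_1}\cdots x^{(d)}_{J_d}$, so that $\Delta_Jp_a=a_J$.

In the clock we substitute $\ell_j=\sum_ix^{(j)}_i$.
A derivative along any bit of group $j$ is then a derivative along $\ell_j$, so $K$ remains tame.
By (T1), $K_w$ vanishes unless $w$ consists of bits from distinct groups.
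In that case it is a function of the parities of the other $d-\abs{w}$ groups.

For $a,b\in\{0,1\}^{[m]^d}$, define
\begin{equation}
\begin{gathered}
 H\coloneqq\begin{pmatrix}0&0\\ \alpha p_a&0\end{pmatrix}\star_tK,\quad
 H'\coloneqq\begin{pmatrix}0&0\\ \beta p_b&0\end{pmatrix}\star_tK,\\
 A^{a,b}\coloneqq H\star_z\check H'.
\end{gathered}
\end{equation}
Every strictly lower triangular $2\times2$ matrix is tame, and its derivatives are ordinary differences.
By Lemma~\ref{lem:glue} and (T2), $A^{a,b}$ is tame.
It has size $4d+8$.

\begin{lem}\label{lem:main}
We have $h(A^{a,b})\leq d+4$.
If $a$ and $b$ are disjoint, then $h(A^{a,b})\leq d+3$.
If $a_J=b_J=1$, then $\deg A^{a,b}_{Jtz}=2$.
\end{lem}
\begin{proof}
Let $w$ be a word without $z$.
Let $\lambda_w$ and $\lambda'_w$ be the last rows of $H_w$ and $H'_w$, without their diagonal entries.
We first show that
\begin{equation}\label{eq:half}
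 \abs{w}+\deg H_w\leq d+3,\quad \abs{w}+\deg\lambda_w\leq d+2.
\end{equation}
The same bounds then hold for $H'$, with $b$ and $\beta$ in place of $a$ and $\alpha$.
Write $\pi=\alpha p_a$, so that $\deg\pi\leq d+1$.

\emph{Case 1: $w$ does not contain $t$.}
By Lemma~\ref{lem:glue}, the entries of $H_w$ are of two kinds.
Those of $u(t)\Delta_w\pi$ have degree at most $d+2-\abs{w}$.
The others, which include the last row, are entries of $K_w$, possibly multiplied by $t$.
They vanish or are functions of $t$ and the $d-\abs{w}$ remaining parities.
Any function of these linear forms has degree at most $d+1-\abs{w}$, so~\eqref{eq:half} holds.
The entries of $\lambda'_w$ are functions of the same forms, and hence also
\begin{equation}\label{eq:public}
 \abs{w}+\deg\bigl(\lambda_w'^{\,T}\lambda_w\bigr)\leq d+1.
\end{equation}

\emph{Case 2: $w=w_1tw_2$, where $w_1$ does not contain $t$.}
Let $\xi$ be the first column of $K_{w_1}$.
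By~\eqref{eq:glue}, the non-zero entries of $H_w$ are obtained by applying $\Delta_{w_2}$ to entries of
\begin{equation}
 \xi,\qquad\Delta_{w_1}\pi,\qquad\xi\,\Delta_{w_1}\pi.
\end{equation}
The first two have degree at most $d+1-\abs{w_1}$.
Since $\deg\xi\leq1$ by Lemma~\ref{lem:clock}, the third has degree at most $d+2-\abs{w_1}$.
Thus $\deg H_w\leq d+2-\abs{w_1}-\abs{w_2}=d+3-\abs{w}$.

The last row vanishes unless the last entry of $\xi$ is non-zero.
By Lemma~\ref{lem:clock}, this forces $w_1=J$ for some $J\in[m]^d$, and then $\lambda_w=\Delta_{w_2}(a_J\alpha,\,\dot v,\,0,\ldots,0)$.
So the only rows in this case which can be non-zero are
\begin{equation}\label{eq:rows}
\begin{aligned}
 \lambda_{Jt}&=(a_J\alpha,\,1,\,0,\ldots,0),\\
 \lambda_{Jt\alpha}&=(a_J,\,0,\,0,\ldots,0).
\end{aligned}
\end{equation}
Both satisfy~\eqref{eq:half}.

We now apply Lemma~\ref{lem:glue} to the gluing along $z$.
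Each non-zero entry of $A^{a,b}_w$ is an entry of $H_w$ or $H'_w$, or is $z$ times an entry of $\lambda_w$ or $\lambda'_w$.
By~\eqref{eq:half}, words without $z$ contribute at most $d+3$ to the height.

Every other word has the form $wzw'$.
By~\eqref{eq:glue}, it contributes at most
\begin{equation}
 \abs{w}+1+\max\bigl\{\deg\lambda_w,\,\deg\lambda'_w,\,\deg(\lambda_w'^{\,T}\lambda_w)\bigr\}.
\end{equation}
The first two terms give at most $d+3$ by~\eqref{eq:half}.
In Case 1, the third gives at most $d+2$ by~\eqref{eq:public}.
In Case 2, $\lambda_w\neq0$ requires $w$ to have the form $Jt$ or $Jt\alpha$, while $\lambda'_w\neq0$ requires the form $Jt$ or $Jt\beta$.
The product therefore vanishes unless $w=Jt$, when its possibly non-zero entries are
\begin{equation}
 1,\qquad a_J\alpha,\qquad b_J\beta,\qquad a_Jb_J\,\alpha\beta.
\end{equation}
Since $\abs{Jtz}=d+2$, all three claims follow.
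\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gates}]
Split $a,b\in\{0,1\}^{m^{d+1}}$ into $m$ pieces $a^i,b^i$, each indexed by $[m]^d$.
Let $A$ be the direct sum of the $m$ matrices $A^{a^i,b^i}$, all with the same control bits, and set $M_{a,b}=\overline{U_A}$.
The gate $U_A$ acts on $(5d+8)m+4\leq n/2$ qubits, so the encoding is defined.

Derivatives act on each summand separately, so $A$ is tame and its height is the largest height of a summand.
By Lemmas~\ref{lem:height} and~\ref{lem:main}, $M_{a,b}$ lies in $\cM_{d+7}$, and it lies in $\cM_{d+6}$ if $a$ and $b$ are disjoint.
Otherwise $\deg A_{Jtz}=2$ for some $J$, and $M_{a,b}\notin\cM_{d+6}$.

For the factorisation, write $A=A'+A''$, where $A''$ consists of the last row of each summand.
Then $A'$ does not involve $b$ and $A''$ does not involve $a$.
The last column of each summand is zero, so $A'A''=0$ and $U_A=U_{A'}U_{A''}$.
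We take $M'_a=\overline{U_{A'}}$ and $M''_b=\overline{U_{A''}}$.
\end{proof}

\subsection{Computational complexity}
The gates are explicit, so the construction also applies when the operation is given by a description.
Detecting a common monomial of two polynomials is a known source of hardness~\cite{ajs}, and we use a parameterised version of that idea.

\begin{cor}
Suppose that we are given $k$ and Boolean formulas for a permutation gate $M$, promised to lie in $\cM_{k+1}$.
Deciding whether $M\notin\cM_k$ is $\mathsf{NP}$-hard, and is $\mathsf{W}[1]$-hard with parameter $k$.
\end{cor}
\begin{proof}
We reduce from deciding whether a graph on $[m]$ has a clique of size $c\geq2$, which is hard in both senses~\cite{df}.
Let $d=c(c-1)$, index the groups by ordered pairs of distinct $i,j\in[c]$, and take
\begin{equation}
\begin{aligned}
 p_a&=\prod_i\sum_{s\in[m]}\prod_{j\neq i}x^{(i,j)}_s,\\
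 p_b&=\prod_{i<j}\ \sum_{s\sim s'}x^{(i,j)}_sx^{(j,i)}_{s'},
\end{aligned}
\end{equation}
where the last sum is over ordered pairs of adjacent vertices.
A monomial of $p_a$ assigns a vertex to each $i$.
It occurs in $p_b$ exactly when these vertices are pairwise adjacent.
Using these polynomials in every summand gives a gate with formulas of size polynomial in $c$ and $m$, and $k=d+6$.
\end{proof}

\section{Distance Between Levels}
To pass from the level problem to property testing, we need to know that a gate in $\cM_{k+1}\setminus\cM_k$ is far from $\cM_k$.
This is not automatic, since the levels are continuous families.
We deduce it from a two-copy test, which will also give our upper bound.

The $2n$ operators $\gamma_\mu\otimes\gamma_\mu$ are independent commuting Pauli strings on $2n$ qubits.
Label their joint eigenbasis by $s\in\F_2^{2n}$, so that $(\gamma_\mu\otimes\gamma_\mu)\ket{s}=(-1)^{s_\mu}\ket{s}$.
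The \emph{weight test} for a unitary $E$ prepares a uniformly random $\ket{s}$, applies $E\otimes E$, measures in the same basis, and rejects if the Hamming weight has changed.
Write its rejection probability as $\delta(E)^2$, with $\delta(E)\geq0$.

If $\Pi_j$ projects onto labels of weight $j$ and $\norm{\cdot}_2$ is the Frobenius norm, then
\begin{equation}\label{eq:delta}
 \delta(E)^2=\frac{1}{2\cdot4^n}\sum_j\norm{[E\otimes E,\Pi_j]}_2^2.
\end{equation}
The Leibniz rule for commutators and the triangle inequality give
\begin{equation}\label{eq:subadditive}
 \delta(EE')\leq\delta(E)+\delta(E').
\end{equation}
The $\Pi_j$ are the spectral projections of Bravyi's operator $\sum_\mu\gamma_\mu\otimes\gamma_\mu$~\cite{bravyi}.
For $G\in\cM_2$, this operator commutes with $G\otimes G$, because $G$ acts orthogonally on the $\gamma_\mu$.
Hence $\delta(G)=0$.

\begin{lem}\label{lem:test}
If $E\in\cM_3\setminus\cM_2$, then $\delta(E)^2\geq1/8$.
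\end{lem}
\begin{proof}
The Gaussian operations $E\gamma_\mu E^\dag$ anti-commute and square to the identity.
Their orthogonal matrices are therefore commuting involutions, and have a common orthonormal eigenbasis.
So there is a $G\in\cM_2$ for which each $G^\dag E\gamma_\mu E^\dag G$ commutes up to sign with every $\gamma_\nu$, and is thus a Pauli string up to sign.
It follows that $C=G^\dag E$ is a Clifford operation outside $\cM_2$, and $\delta(E)=\delta(C)$ by~\eqref{eq:delta}.

Write $C^\dag\gamma_\mu C\propto\gamma_{S_\mu}$.
Then $C\otimes C$ maps $\ket{s}$ to a multiple of $\ket{Ls+c}$, where $c$ is fixed and row $\mu$ of the invertible matrix $L$ is the indicator of $S_\mu$.
Since $C\notin\cM_2$, some $S_\mu$ contains two distinct elements $\nu,\nu'$.

For any $s$ and $\epsilon\in\{0,1\}^3$, set
\begin{equation}
 s_\epsilon\coloneqq s+\epsilon_1e_\nu+\epsilon_2e_{\nu'}+\epsilon_3L^{-1}e_\mu.
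\end{equation}
No coordinate of $s_\epsilon$ depends on all three $\epsilon_i$.
Exactly one coordinate of $Ls_\epsilon+c$ does, namely coordinate $\mu$.
Summing coordinate by coordinate over the integers, we find
\begin{equation}
 \sum_\epsilon(-1)^{\abs{\epsilon}}\bigl(\abs{Ls_\epsilon+c}-\abs{s_\epsilon}\bigr)=\pm4.
\end{equation}
So for every $s$, the test rejects at least one of the labels $s_\epsilon$.
Each $s_\epsilon$ is uniform when $s$ is, and a union bound over the eight values of $\epsilon$ finishes the proof.
\end{proof}

The passage to higher levels is the doubling argument used for the Clifford Hierarchy in~\cite{low,bao}.

\begin{lem}\label{lem:gap}
For $k\geq2$, if $M\in\cM_{k+1}\setminus\cM_k$ and $M'\in\cM_k$, then $D(M,M')\geq2^{-k}$.
\end{lem}
\begin{proof}
Some descendant $E$ of $M$ at depth $k-2$ lies in $\cM_3\setminus\cM_2$.
The corresponding descendant $G$ of $M'$ lies in $\cM_2$.
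Each step at most doubles $D$, so $D(E,G)\leq2^{k-2}D(M,M')$.
The matrix $G\otimes G$ has no entries between labels of different weights, and therefore
\begin{align}
 \delta(E)^2&\leq4^{-n}\min_{\omega\in\mathbb C}\norm{E\otimes E-\omega\,G\otimes G}_2^2\nonumber\\
 &=1-\abs{2^{-n}\Tr(G^\dag E)}^4\leq2D(E,G)^2.
\end{align}
Lemma~\ref{lem:test} now gives $D(E,G)\geq1/4$.
\end{proof}
The bound is sharp up to a factor of $\pi$: the gate $\exp(i\pi Z_1Z_2/2^k)$ lies in $\cM_{k+1}\setminus\cM_k$ and is at distance $\sin(\pi/2^k)$ from the identity.

\section{Testing Matchgate Hierarchy Operations}
We turn Theorem~\ref{thm:gates} into a query lower bound by simulating queries with communication, following~\cite{bcw} and, for property testing,~\cite{bbm}.
We need one result of Braverman, Garg, Ko, Mao and Touchette.

\begin{lem}[Theorem A,~\cite{bgkmt}]\label{lem:disj}
Suppose that Alice and Bob hold $a,b\in\{0,1\}^N$ respectively.
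Any quantum protocol with $r\geq2$ messages which decides whether $a$ and $b$ are disjoint, with error at most $1/3$, communicates $\Omega(N/(r\log^8r))$ qubits.
\end{lem}

By \emph{testing $\cM_k$ at distance $\varepsilon$} we mean distinguishing, with error at most $1/3$, members of $\cM_k$ from unitaries at distance at least $\varepsilon$ from every member.

\begin{thm}\label{thm:lower}
Fix $k\geq7$.
Suppose that an algorithm with $T$ queries in $r$ rounds solves the level problem, or tests $\cM_k$ at distance $2^{-k}$.
Then
\begin{equation}\label{eq:tradeoff}
 T=\Omega\!\left(\frac{n^{k-6}}{r\log^8(2r)}\right).
\end{equation}
In particular, $T=\Omega(n^{(k-6)/2}/\log^4n)$ for any number of rounds.
The bounds hold even with controlled queries to $M$, $M^\dag$, $M^T$ and $M^*$, and even if $M$ is promised to be a parity-preserving permutation.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:gap}, a tester solves the level problem, so it suffices to treat the latter.
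Apply Theorem~\ref{thm:gates} with $m=\lfloor n/(10k)\rfloor$, so that $N=\Omega(n^{k-5})$.
The gate $M_{a,b}$ is a real involution, so the four oracles coincide.

Alice runs the algorithm.
In each round she sends all the query registers and their control qubits to Bob.
He applies the controlled gate $M''_b$ to each and returns them, and she then applies the controlled gate $M'_a$.
At the end she announces the answer, which tells them whether $a$ and $b$ are disjoint.
This protocol uses $2r+1$ messages and at most $2(n+1)T+1$ qubits, so Lemma~\ref{lem:disj} gives~\eqref{eq:tradeoff}.

Discarding empty rounds, we may assume that $r\leq T$.
Then $T^2\log^8(2T)=\Omega(n^{k-6})$, which gives the second bound.
\end{proof}

The following algorithm shows that the coefficient of $k$ in both exponents is optimal for the level problem.

\begin{thm}\label{thm:upper}
Fix $k\geq3$.
For any $r\geq2^{k-1}$, the level problem can be solved with $\cO(r+n^{k-3}/r)$ queries to $M$ and $M^\dag$ in at most $r$ rounds.
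In particular, $\cO(n^{(k-3)/2})$ queries suffice.
\end{thm}
\begin{proof}
Choose $k-3$ Majorana indices uniformly at random, and let $R$ be the corresponding descendant of $M$.
Choose a uniformly random $S\subseteq[2n]$ and run the weight test on $E_S\coloneqq R\gamma_SR^\dag$.
This uses $2^{k-1}$ queries in $2^{k-2}$ rounds.

If $M\in\cM_k$, then $R\in\cM_3$.
Each $E_S$ is then a product of Gaussian operations, and the test never rejects.

Otherwise, at least one choice of indices gives $R\gamma_\mu R^\dag\in\cM_3\setminus\cM_2$ for some $\mu$.
This operator equals $\pm E_SE_{S\triangle\{\mu\}}$ for every $S$.
By~\eqref{eq:subadditive} and Lemma~\ref{lem:test},
\begin{equation}
 \delta(E_S)+\delta(E_{S\triangle\{\mu\}})\geq1/\sqrt8.
\end{equation}
The average of $\delta(E_S)^2$ over $S$ is thus at least $1/32$, and the whole procedure rejects with probability $p\geq p_0\coloneqq(2n)^{3-k}/32$.

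Now make the random choices coherently and apply amplitude amplification~\cite{bbht,bhmt}.
With a uniformly random number of iterations in $\{0,\ldots,\tau-1\}$, the rejection probability becomes $\Omega(\min\{1,\tau^2p\})$, and it stays zero if $p=0$.
Taking $\tau=\lfloor r/2^{k-1}\rfloor$ uses at most $r$ rounds and $2r$ queries.
We run $\cO(1+1/(\tau^2p_0))$ copies in parallel and reject if any of them does.
The total is $\cO(r+n^{k-3}/r)$ queries, and $r=\Theta(n^{(k-3)/2})$ gives the last claim.
\end{proof}

Finally, the hardness of the gates $M_{a,b}$ comes from the use of generators in~\eqref{eq:hierarchy}.
For these same gates, the test of~\cite{bgj} decides membership of any fixed $\cC_j$ with $\cO(1)$ queries.

To see this, set $R_0=M_{a,b}$ and $R_i=R_{i-1}P_iR_{i-1}^\dag P_i^\dag$ for uniformly random Pauli strings $P_i$.
Then $M_{a,b}\in\cC_j$ exactly when $R_j$ is always a scalar.
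Since $M_{a,b}$ is an involution given by polynomials of degree at most $k$, we have $R_j\ket{x}=(-1)^{f(x)}\ket{x+g(x)}$.
Here $f$ and $g$ are polynomials in $x$ and the labels of the $P_i$, whose degrees are bounded by a constant $\kappa$ depending only on $j$ and $k$.
Projecting the Choi state of $R_j$ onto that of the identity succeeds with probability
\begin{equation}
 \mathop{\mathbb E}_{P_1,\ldots,P_j,\,x,\,x'}\Bigl[\mathbf 1_{g(x)=g(x')=0}\,(-1)^{f(x)+f(x')}\Bigr].
\end{equation}
This is 1 if $M_{a,b}\in\cC_j$.
Otherwise it is at most $1-2^{-\kappa}$, because a non-zero polynomial of degree at most $\kappa$ is non-zero on at least a fraction $2^{-\kappa}$ of the Boolean cube.

\appendices
\section{Derivatives of the Clock}\label{app:clock}
We prove Lemma~\ref{lem:clock}, writing $i$ for the letter $\ell_i$.
Let $g$ be the largest letter of $w$, with $g=0$ for the empty word.
We claim that
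\begin{equation}\label{eq:form}
 K_w=\dot u_g\,\sigma+\sum_{j=g+1}^{d+1}u_j\,\rho_j,
\end{equation}
where $\dot u_0\coloneqq0$ and the row vectors $\sigma,\rho_j$ have the following properties.
\begin{enumerate}
 \item[(i)] $\sigma$ is supported on $V_0,\ldots,V_{g-1}$. The row $\rho_{g+1}$ is supported on $V_0,\ldots,V_g$ and satisfies $\rho_{g+1}\dot u_g=0$. Both depend only on the $\ell_i$ with $i<g$.
 \item[(ii)] For $g<j\leq d$, we have $\rho_{j+1}=c_jv_j$, where the scalar $c_j$ depends only on the $\ell_i$ with $i<j$.
\end{enumerate}
For the empty word this is~\eqref{eq:clock}, with $\sigma=0$ and $\rho_1=v_0$.

Suppose that~\eqref{eq:form} holds for $w$.
The rows $\sigma$ and $\rho_{g+1}$ annihilate $\dot u_g$ and every $u_j$ with $j>g$.
Using~\eqref{eq:uv} for the remaining rows, we obtain
\begin{equation}\label{eq:product}
 K_w(\ell')K_w(\ell)=\sum_{j=g+1}^{d}(\ell_j+\ell'_j)\,c_j(\ell')\,u_{j+1}(\ell')\,\rho_j(\ell).
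\end{equation}
In particular, $K_w^2=0$.
We now append a letter $i$, and use~\eqref{eq:product} with $\ell'=\ell+e_i$.

If $i\leq g$, the product vanishes and $K_{wi}=\Delta_iK_w$.
The difference acts only on $\sigma$, $\rho_{g+1}$ and the $c_j$, and it preserves (i) and (ii).

If $i>g$, the product is $c_iu_{i+1}\rho_i$.
The terms $\dot u_g\sigma$ and $u_j\rho_j$ with $j<i$ do not depend on $\ell_i$, and neither do $\rho_i$ and $c_i$.
Therefore
\begin{multline}\label{eq:step}
 K_{wi}=\dot u_i\,\rho_i+u_{i+1}\,c_i(\dot v_i+\rho_i)\\
 +\sum_{j=i+1}^{d}u_{j+1}\,(\Delta_ic_j)\,v_j.
\end{multline}
The row $\rho_i$ is supported on $V_0,\ldots,V_{i-1}$ and depends only on $\ell_1,\ldots,\ell_{i-1}$, and $\dot v_i\dot u_i=0$.
So~\eqref{eq:step} has the form~\eqref{eq:form} with $g=i$.
This proves the claim, and shows that $K$ is tame.

It remains to find the first column $K_we$, where $e$ spans $V_0$.
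Consider the words $w=12\cdots g$ with $0\leq g\leq d$.
Induction using~\eqref{eq:step} gives $c_j=\prod_{g<i<j}\ell_i$ and $\rho_{g+1}e=1$, together with $\sigma e=1$ when $g\geq1$.
Hence
\begin{equation}\label{eq:column}
 K_{12\cdots g}\,e=\dot u_g+u_{g+1}.
\end{equation}
For $g<d$, this column depends only on $\ell_{g+1}$ and its last entry is 0.
For $g=d$, it is constant and its last entry is 1.

For any word $w$, if $K_we$ does not depend on $\ell_i$, then~\eqref{eq:derivative} gives
\begin{equation}
 K_{wi}\,e=K_w(\ell+e_i)K_w(\ell)\,e=K_w(\ell+e_i)^2e=0.
\end{equation}
So the first column becomes zero as soon as a word stops being a prefix of $12\cdots d$, and it remains zero afterwards.
The columns~\eqref{eq:column} are thus the only non-zero ones, which proves the Lemma.

\end{document}
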